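# On the stability of learning beyond quadratic losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Synapses that receive gradients only at random times can learn correctly on average while the variance of their weights diverges. Vastola (2026) found the critical arrival rate for independent arrivals and a quadratic loss whose Hessian $S$ is diagonal or circulant. We study every convex loss with Hessian bounded by an arbitrary positive definite $S$. For diagonal $S$, the quadratic threshold remains exact for this whole class. For circulant $S$, it can be too small by a factor of order $\sqrt N$, where $N$ is the number of weights, and this order is sharp. For every $S$, with rates matched to input variances, we determine the nonlinear threshold within a factor of 23. For strongly regularized circulant problems with a few outlying eigenvalues, we find its exact asymptotic value. We also show that parameter pooling, which stabilizes the circulant quadratic model, can raise the nonlinear threshold without bound.

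## 1 Introduction

A synapse may go a long time without any information about the error it causes. To learn at a given speed, it must then take a large step whenever information arrives. Vastola (2026) showed that these steps can make the variance of the weights diverge even though their mean converges. For a quadratic loss with Hessian $S$, eigenvalues $s_q$ and regularization strength $\gamma$, the arrival rate must exceed

$$
\max_q\frac{s_q^2}{2(s_q+\gamma)}\quad(S\text{ diagonal}),\qquad\qquad
\frac1{2N}\sum_q\frac{s_q^2}{s_q+\gamma}\quad(S\text{ circulant}). \tag{1}
$$

That work treats nonlinear losses by linearizing at a minimum. It leaves correlated arrivals, and behavior away from the minimum, open.

Our main question is how much feedback is needed when $S$ only *bounds* the curvature of a convex loss. One might expect the most curved quadratic to be the hardest case. This holds for diagonal $S$ and fails badly otherwise. With $L$ the largest eigenvalue and $\bar s$ the mean eigenvalue, the circulant threshold must be replaced, up to a universal constant, by

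$$
\frac{\bar s\,L}{L+\gamma}.
$$

In (1), regularization helps once $\gamma$ exceeds the typical eigenvalue. For convex losses, it gains only a constant factor until $\gamma$ exceeds the largest one.

Section 2 sets up the model. Section 3 settles the quadratic case for all inputs and correlated arrivals, starting from a criterion that is essentially known. Sections 4 and 5 contain the main results, and Section 6 treats pooling. Proofs are in the appendices.

## 2 Sparse gradient arrivals with a general loss

Fix $S\succ0$, $\gamma>0$ and a noise level $\sigma>0$. We measure time in units of the inverse learning rate. Let $\mathcal F(S)$ be the set of differentiable $J:\mathbb R^N\to\mathbb R$ such that

$$
0\le J(w+v)-J(w)-\nabla J(w)^Tv\le\tfrac12v^TSv\qquad\text{for all }w,v. \tag{2}
$$

For twice differentiable $J$, this says $0\preceq\nabla^2J\preceq S$. An example is a linear neuron whose inputs have second moment $S$ and whose per-sample loss has second derivative in $[0,1]$. The *linear model* is $J(w)=\frac12(w-w^*)^TS(w-w^*)$.

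**Arrivals.** Each nonempty set $A$ of synapses has an independent Poisson clock of rate $\nu_A\ge0$. Synapse $i$ thus receives gradients at rate $\rho_i=\sum_{A\ni i}\nu_A$, which we assume positive. When clock $A$ rings,

$$
w_i\ \to\ w_i+\frac{-\partial_iJ(w)+\xi_i}{\rho_i}\qquad(i\in A),
$$

with fresh noise $\xi\sim\mathcal N(0,\sigma^2I)$. Between arrivals, $\dot w=-\gamma w$. Coincident arrivals are recorded by the matrix

$$
\Omega_{ij}=\frac1{\rho_i\rho_j}\sum_{A\ni i,j}\nu_A .
$$

Arrivals are *independent* if only singletons ring, in which case $\Omega=\operatorname{diag}(1/\rho_i)$. Vastola's model has independent arrivals at equal rates. We write $\circ$ for the entrywise product.

**Stability.** Learning is *stable* if $\sup_t\operatorname{tr}\operatorname{Cov}w(t)<\infty$, and *unstable* otherwise. Each of our claims holds for every deterministic initial condition.

To define thresholds, scale all the $\nu_A$ by a common factor and let $\rho$ be the mean of the $\rho_i$, so that $\Omega\propto1/\rho$. Set

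$$
\rho_c=\sup\{\rho:\text{the linear model is unstable}\},\qquad
\rho_{\rm nl}=\sup\{\rho:\text{some }J\in\mathcal F(S)\text{ is unstable}\}.
$$

Clearly $\rho_{\rm nl}\ge\rho_c$.

**Intuition.** The following heuristic explains why the two can differ. Take $S$ circulant, with one large eigenvalue $L\ll\gamma$ and unit eigenvector $u$. Write $S^{1/2}w=z+yu$ with $z\perp u$.

In the linear model, an error in the flat directions $z$ produces only a small gradient. But $\mathcal F(S)$ contains a loss equal to $\frac14(\|z\|+y)^2$ for $|y|\le\|z\|$. At $y=0$, its squared gradient is at least $L\|z\|^2/4$, whichever way $z$ points.

This gradient is delivered one coordinate at a time, so it is scattered back into the flat directions. That increases $\|z\|^2$ at rate about $(\bar s/\rho)L\|z\|^2/4$, while regularization removes $2\gamma\|z\|^2$. Errors should therefore grow once $\rho<\bar sL/(8\gamma)$.

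## 3 Instability in the linear model

Define

$$
K_{ij}=\int_0^\infty\big[Se^{-t(S+\gamma I)}\big]_{ij}^2\,dt,\qquad
d_i=\sum_jK_{ij}=\tfrac12\big[S^2(S+\gamma I)^{-1}\big]_{ii}.
$$

**Proposition 1.** *The linear model is stable if and only if every nonzero symmetric matrix $G$ satisfies*

$$
\boxed{\ \sum_{i,j}\Omega_{ij}G_{ij}^2<2\operatorname{tr}(GS^{-1}G)+2\gamma\operatorname{tr}(GS^{-1}GS^{-1})\ }. \tag{3}
$$

*For independent arrivals, this says that $(K_{ij}/\rho_i)$ has spectral radius below one. For equal rates, it gives $\rho_c=\lambda_{\max}(K)$.*

This is the loop-gain criterion of Filo and Bamieh (2018), written in the variational form that Défossez and Bach (2015) used for unregularized least squares. We need it as a tool, and it has the following consequences.

**Corollary 2.** *In the linear model:*

1. *For independent arrivals at equal rates, $\rho_c$ lies between the two expressions in (1). Every value between them occurs for some $S$ with the same spectrum.*
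2. *Every stable arrival pattern has $\sum_i\rho_i>\sum_id_i$. Independent arrivals with $\rho_i>d_i$ for all $i$ are stable.*
3. *Stability is preserved if the entries of $\Omega$ decrease, or if $S$ is replaced by $H$ with $0\prec H\preceq S$. In particular, correlating arrivals at fixed rates $\rho_i$ never stabilizes an unstable model.*
4. *Let a stationary, irreducible, reversible finite Markov chain modulate the clock rates, with mean rates and step sizes unchanged. An unstable model remains unstable.*

Vastola expected correlations and temporal structure to make stability worse. Parts 3 and 4 confirm this for coincident arrivals and for reversible bursts.

It fails for regular timing. A single weight updated at intervals of $1/\rho$ has multiplier $(1-s/\rho)e^{-\gamma/\rho}$ per period. If $\gamma\ge s$, this has modulus below one for every $\rho>0$.

## 4 Instability for nonlinear losses

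Our main theorem gives a sufficient condition and a necessary condition for any inputs and any arrival pattern.

**Theorem 3.**

1. *Every $J\in\mathcal F(S)$ is stable if*
$$
\boxed{\ \Omega\circ S\prec2\,(I+\gamma S^{-1})\ }. \tag{4}
$$
2. *Let $0\prec H\preceq S$ and $h=\lambda_{\max}(H)$. Some $J\in\mathcal F(S)$ is unstable unless*
$$
\boxed{\ \Omega\circ H\prec(28\gamma+46h)\,H^{-1}\ }. \tag{5}
$$
*For any $w^*$, the unstable loss can be chosen to equal $\frac12(w-w^*)^TH(w-w^*)$ on any prescribed bounded set.*

### 4.1 Stability given a diagonal curvature bound

For diagonal $S$ and independent arrivals at equal rates, (4) reads $\rho>s_i^2/(2(s_i+\gamma))$ for all $i$. Hence $\rho_{\rm nl}=\rho_c$. The diagonal formula in (1) is the exact global threshold for the whole class, including losses that couple the weights.

### 4.2 Stability given an arbitrary curvature bound

Call independent arrivals *matched* if $\rho_i=\rho S_{ii}/\bar s$. When $S$ has constant diagonal, and in particular when it is circulant, these are simply equal rates. Matched arrivals have $\Omega\circ S=(\bar s/\rho)I$. Theorem 3 with $H=S$ therefore gives the following.

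**Corollary 4.** *For every $N$, every $S\succ0$ and every $\gamma>0$, matched arrivals satisfy*

$$
\boxed{\ \frac{\bar s\,L}{46(L+\gamma)}\ \le\ \rho_{\rm nl}\ \le\ \frac{\bar s\,L}{2(L+\gamma)}\ }. \tag{6}
$$

This determines how far linearization can err. Corollary 2 gives $\rho_c\ge\sum_qs_q^2/(2N(L+\gamma))$. Hence, for matched arrivals,

$$
\frac{\rho_{\rm nl}}{\rho_c}\le\frac{L\sum_qs_q}{\sum_qs_q^2}\le\sqrt N .
$$

This order is attained by equally correlated inputs,

$$
S=I+\frac{L-1}{N}\mathbf 1\mathbf 1^T. \tag{7}
$$

With $L=\gamma=\sqrt N$, formula (1) gives $\rho_c\le3/(4\sqrt N)$, whereas (6) gives $\rho_{\rm nl}\ge1/92$.

At rates between these two values, every quadratic with Hessian $0\prec H\preceq S$ is stable. Yet $\mathcal F(S)$ contains an unstable loss that agrees with the linear model on an arbitrarily large ball.

### 4.3 Stability given other arrival patterns

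For any arrival pattern, the number $b=\lambda_{\max}\big(S^{1/2}(\rho\Omega\circ S)S^{1/2}\big)$ does not depend on $\rho$. Theorem 3 gives

$$
\frac b{28\gamma+46L}\le\rho_{\rm nl}\le\frac b{2\gamma}.
$$

When $\gamma\ge L$, this fixes the threshold within a factor of 37 for all inputs and all correlations.

For every $\gamma$, we can also find the best allocation of independent arrivals, up to a constant.

**Corollary 5.** *Let $B$ be the infimum of $\sum_i\rho_i$ over independent arrivals that stabilize every $J\in\mathcal F(S)$. Then $B_*/76\le B\le B_*$, where $B_*$ is the value of the convex program*

$$
B_*=\inf\Big\{\sum_i\rho_i:\ \rho_i>0,\ \operatorname{diag}(S_{ii}/\rho_i)\preceq2(I+\gamma S^{-1})\Big\}.
$$

## 5 One outlying eigenvalue can move the threshold

The constant in (6) can be found exactly when regularization is strong and the large eigenvalues carry a small share of the trace.

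**Theorem 6.** *Let $S$ be circulant, with independent arrivals at equal rates. Let $m$ be the number of eigenvalues above $L/2$, and put*

$$
\delta=\max\{L/\gamma,\ mL/\operatorname{tr}S\}.
$$

*As $\delta\to0$, with an absolute implied constant,*

$$
\boxed{\ \rho_{\rm nl}=\big(1+O(\sqrt\delta)\big)\,\frac{L^2}{8\gamma N}\sum_{q:\,s_q\le L/2}\frac{s_q}{L-s_q}\ }. \tag{8}
$$

For the inputs (7), fix $L$ and let $N,\gamma\to\infty$. The linear threshold is asymptotic to $1/(2\gamma)$ and does not detect the outlier. The nonlinear threshold has a transition at $L=2$:

$$
\frac{\rho_{\rm nl}}{\rho_c}\ \longrightarrow\
\begin{cases}1,&1\le L\le2,\\[4pt] \dfrac{L^2}{4(L-1)},&L\ge2.\end{cases}
$$

The second line is (8). The first follows from the case $L=2$, because $\mathcal F(S)$ grows with $L$ and $\rho_{\rm nl}\ge\rho_c$.

## 6 Pooling parameters can destroy stability

Place the weights on a ring and replace the flow between arrivals by

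$$
\dot w=-\gamma w+kDw,\qquad [Dw]_i=w_{i-1}-2w_i+w_{i+1}.
$$

For the circulant linear model, Vastola showed that increasing $k$ lowers the threshold. For convex losses, pooling can have the opposite effect.

**Theorem 7.** *Let $\gamma=1$ and $N\ge k\ge700$, with $N$ even and independent arrivals at equal rates. There are a circulant $S$ and a loss $J\in\mathcal F(S)$ with the following properties. Without pooling, every loss in $\mathcal F(S)$ is stable for all $\rho\ge1$. With pooling of strength $k$, the loss $J$ is unstable whenever*

$$
\boxed{\ \rho\le\sqrt k/700\ }.
$$

In the construction, smooth errors create a gradient in a rapidly alternating mode. Pooling stops the weights from following that gradient, so it persists and keeps generating noise.

## 7 Discussion

The curvature at a minimum does not determine how often feedback must arrive, even if the loss is convex and nowhere more curved. A nonlinear loss can convert error in flat directions into gradient in a steep direction, and sparse delivery converts that gradient back into error. This loop weakens the benefit of regularization and can reverse the benefit of pooling.

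**Connection to linear stability analyses.** Filo and Bamieh (2018) characterize mean-square stability of linear systems with correlated multiplicative noise. Défossez and Bach (2015) give a variational step-size condition for least squares and optimize it over sampling distributions. Their optimum corresponds to part 2 of Corollary 2 for independent arrivals at $\gamma=0$. Mulayoff and Michaeli (2024) and Song et al. (2026) obtain mean-square thresholds for linearized stochastic gradient and zeroth-order methods. All of these criteria concern linear dynamics.

**Connection to coordinate descent and nonlinear control.** The matrix $\Omega\circ S$ comes from the analysis of arbitrary sampling by Qu and Richtárik (2016). Safaryan et al. (2021) use it to set step sizes for sparsified gradient descent. Condition (4) combines that descent estimate with co-coercivity, in the manner of the Popov criterion. The upper bound in Theorem 6 is a circle-criterion argument, and our instability proofs use indefinite Lyapunov functions, following Chetaev (see Khalil, 2002, for these three methods).

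Lessard et al. (2016) showed that momentum tuned on quadratics can fail on a convex loss. In our setting the deterministic gradient flow always converges, so the failure is due to the arrivals. To our knowledge, the necessary condition (5), the resulting two-sided thresholds, and Theorems 6 and 7 are new.

**Limitations and future work.** We have not optimized the factor 23, and the exact value of $\rho_{\rm nl}$ remains open in general. For unmatched arrivals with $\gamma\ll L$, we do not show that (4) and (5) are comparable. Our lower bounds concern worst-case losses and variance over unbounded time, and escape from a large quadratic region may be very slow. We do not treat nonconvex losses or gradient averaging.

## A Drift criteria

Write $g=\nabla J(w)$ and $g_0=g-\nabla J(0)$. A convex function $f$ with 1-Lipschitz gradient is co-coercive: $\|\nabla f(x)-\nabla f(x')\|^2\le(\nabla f(x)-\nabla f(x'))^T(x-x')$ (Nesterov, 2004, Theorem 2.1.5). By the same theorem, (2) makes $J$ such a function of $x=S^{1/2}w$. Hence $\nabla J$ is $L$-Lipschitz and

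$$
g_0^TS^{-1}g_0\le g_0^Tw. \tag{9}
$$

Let $U_A=\operatorname{diag}(\mathbf 1_{i\in A}/\rho_i)$. Then $\sum_A\nu_AU_A=I$ and $\sum_A\nu_AU_APU_A=\Omega\circ P$ for every matrix $P$. The generator of the process is

$$
\mathcal GV(w)=-\gamma w^T\nabla V(w)+\sum_A\nu_A\,\mathbb E_\xi\big[V(w-U_A(g-\xi))-V(w)\big].
$$

For $V=w^TPw$ with $P$ symmetric, this becomes

$$
\mathcal GV=-2w^TP(g+\gamma w)+g^T(\Omega\circ P)g+\sigma^2\sum_iP_{ii}/\rho_i. \tag{10}
$$

With pooling, replace $\gamma w$ by $(\gamma I-kD)w$. Since $D\preceq0$, the rest of this appendix covers that case too.

An arrival multiplies $1+\|w\|$ by at most $C(1+\|\xi\|)$, and the flow does not increase $\|w\|$. The number of arrivals in a finite interval is Poisson, so $\sup_{t'\le t}\|w(t')\|$ has all moments. Thus $\frac d{dt}\mathbb EV=\mathbb E\,\mathcal GV$ whenever $\nabla V$ is Lipschitz.

**Lemma 8.**

1. *Stability is equivalent to $\sup_t\mathbb E\|w(t)\|^2<\infty$.*
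2. *Suppose $\nabla V$ is Lipschitz, $c\|w\|^2\le V\le C\|w\|^2$ and $\mathcal GV\le-c\|w\|^2+O(1+\|w\|)$, with $c>0$. Then learning is stable.*
3. *Suppose $V$ is a quadratic form that is positive somewhere, and $\mathcal GV\ge\mu V-C$ with $\mu>0$ and $C\ge0$. Then learning is unstable.*

*Proof.* (1) The mean satisfies $\dot{\bar w}=-\gamma\bar w-\nabla J(\bar w)+e(t)$, where $\|e\|\le L(\operatorname{tr}\operatorname{Cov}w)^{1/2}$. Convexity gives $\bar w^T\nabla J(\bar w)\ge\bar w^T\nabla J(0)$. If the variance is bounded, then $\frac d{dt}\|\bar w\|^2\le-2\gamma\|\bar w\|^2+O(\|\bar w\|)$, so the mean is bounded. The converse is immediate.

(2) The assumptions give $\mathcal GV\le-c'V+C'$ with $c'>0$. Grönwall's inequality bounds $\mathbb EV$.

(3) We first show that $w(1)$ has full support. Fix a target point and a sequence of sets with positive rates that covers all coordinates. With positive probability, exactly these clocks ring before time 1, all during $[1-\epsilon,1]$, and each Gaussian update puts its coordinates within $\epsilon$ of their targets. On this event, $w(1)$ is within $O(\epsilon)$ of the target.

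Hence $V(w(1))>C/\mu+1$ with positive probability. On that event, Grönwall's inequality gives $\mathbb E[V(w(t))\mid w(1)]\ge e^{\mu(t-1)}$. Since $V=O(\|w\|^2)$, the second moment diverges. ∎

## B Analysis of the linear model

For $H\succ0$, define an operator on symmetric matrices by

$$
\Phi_H(X)=H^{1/2}\big(\Omega\circ(H^{1/2}XH^{1/2})\big)H^{1/2}.
$$

It is self-adjoint for $\langle X,Y\rangle=\operatorname{tr}(XY)$ and preserves positive semidefiniteness. Moreover,

$$
\langle X,\Phi_H(X)\rangle=\sum_{i,j}\Omega_{ij}\,[H^{1/2}XH^{1/2}]_{ij}^2\ge0. \tag{11}
$$

### B.1 Proof of Proposition 1

The mean follows a stable linear equation, so $\bar g=\mathbb Eg$ is bounded. By (10), the matrix $X=\operatorname{Cov}(S^{1/2}w)$ satisfies $\dot X=\mathcal AX+F(t)$, where

$$
\mathcal AX=-2\gamma X-SX-XS+\Phi_S(X),\qquad
F=S^{1/2}\big(\Omega\circ\bar g\bar g^T+\sigma^2\operatorname{diag}(1/\rho_i)\big)S^{1/2}.
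$$

Here $cI\preceq F\preceq CI$ for some $c>0$. The operator $\mathcal A$ is self-adjoint. By the Lie product formula, $e^{t\mathcal A}$ preserves positive semidefiniteness.

Let $\lambda$ be the top eigenvalue of $\mathcal A$. If $\lambda<0$, then $X$ is bounded. If $\lambda\ge0$, take a corresponding eigenvector $Y$ of operator norm one. From $I\succeq\pm Y$ we get $e^{t\mathcal A}I\succeq\pm e^{\lambda t}Y$. Hence $\operatorname{tr}e^{t\mathcal A}I\ge1$ and $\operatorname{tr}X(t)\ge ct$.

Stability is therefore equivalent to $\langle X,\mathcal AX\rangle<0$ for all $X\ne0$. Substituting $G=S^{1/2}XS^{1/2}$ gives (3).

Next put $M_t=Se^{-t(S+\gamma I)}$ and $\mathcal TY=\int_0^\infty M_tYM_t\,dt$. In an eigenbasis of $S$, the operator $\mathcal T$ multiplies entry $(q,q')$ by $s_qs_{q'}/(s_q+s_{q'}+2\gamma)$. The right side of (3) is thus $\langle G,\mathcal T^{-1}G\rangle$.

For independent arrivals, the left side is $\|\mathcal PG\|^2$, where $\mathcal PG=(G_{ii}/\sqrt{\rho_i})_i$. The largest ratio of the two sides is the top eigenvalue of $\mathcal P\mathcal T\mathcal P^*=(K_{ij}/\sqrt{\rho_i\rho_j})$. This matrix is similar to $(K_{ij}/\rho_i)$. ∎

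### B.2 Proof of Corollary 2

**Part 1.** The matrix $K$ is symmetric with nonnegative entries and row sums $d_i$. Hence

$$
\frac1N\sum_id_i\le\lambda_{\max}(K)\le\max_id_i\le\frac{L^2}{2(L+\gamma)}.
$$

The outer terms are the two expressions in (1). The upper one is attained by diagonal $S$. The lower one is attained when all $d_i$ are equal. This can be arranged, because every real symmetric matrix is orthogonally similar to one with constant diagonal (Horn, 1954). The symmetric matrices with a given spectrum form a connected set, so continuity gives all intermediate values.

**Part 2.** Take $G=\mathcal TI$ in (3). Then $G_{ii}=d_i$, and the right side equals $\operatorname{tr}G$. By Cauchy–Schwarz,

$$
\sum_id_i>\sum_i\frac{d_i^2}{\rho_i}\ge\frac{(\sum_id_i)^2}{\sum_i\rho_i}.
$$

Conversely, if $\rho_i>d_i$ for all $i$, every row sum of $(K_{ij}/\rho_i)$ is below one.

**Part 3.** The left side of (3) increases with each $\Omega_{ij}$. The right side increases with $S^{-1}$, since $0\preceq P\preceq P'$ implies

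$$
\operatorname{tr}(GPG)\le\operatorname{tr}(GP'G),\qquad
\operatorname{tr}(GPGP)\le\operatorname{tr}(GPGP')\le\operatorname{tr}(GP'GP').
$$

Finally, $\Omega_{ii}=1/\rho_i$ and $\Omega_{ij}\ge0$ for every arrival pattern.

**Part 4.** Let the chain $\theta(t)$ have generator $\Gamma$ and stationary law $\pi$. Given all arrivals, $w(t)$ is affine in the noise variables. Its variance is therefore at least the second moment of the process with $w^*=w(0)=0$, and we consider that process.

Put $x=S^{1/2}w$, $X_a=\mathbb E[xx^T\mid\theta(t)=a]$ and $T_A=I-S^{1/2}U_AS^{1/2}$. Reversibility gives $\dot X=\mathcal BX+F$, where

$$
(\mathcal BX)_a=-2\gamma X_a+\sum_A\nu_A(a)(T_AX_aT_A-X_a)+\sum_{a'}\Gamma_{aa'}X_{a'},
$$

$$
F_a=\sigma^2\sum_A\nu_A(a)S^{1/2}U_A^2S^{1/2}.
$$

The operator $\mathcal B$ is self-adjoint for $\sum_a\pi_a\langle X_a,Y_a\rangle$. On constant families, its quadratic form equals that of $\mathcal A$. Its top eigenvalue is therefore nonnegative if the unmodulated model is unstable.

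The semigroup $e^{t\mathcal B}$ preserves positive semidefinite families. Discarding the terms $T_AX_aT_A$ shows that $e^{\mathcal B}F\succeq e^{-C}e^\Gamma F$. By irreducibility and $\sum_aF_a\succ0$, this dominates $c(I,\dots,I)$ for some $c>0$. The eigenvector argument of B.1 now shows that $X(t)=\int_0^te^{t'\mathcal B}F\,dt'$ is unbounded. ∎

## C Analysis of nonlinear losses

### C.1 Proof of Theorem 3, part 1

Let $J_0(w)=J(w)-J(0)-\nabla J(0)^Tw$. Then $0\le J_0\le\frac L2\|w\|^2$ and $\nabla J_0=g_0$. Apply (2) to each jump, and then use (9) and (4):

$$
\begin{aligned}
\mathcal GJ_0&\le-\gamma w^Tg_0-g_0^Tg+\tfrac12g^T(\Omega\circ S)g+O(1)\\
&\le-g_0^T\big(I+\gamma S^{-1}-\tfrac12\Omega\circ S\big)g_0+O(1+\|w\|)\\
&\le-c\|g_0\|^2+O(1+\|w\|),
\end{aligned}
$$

with $c>0$. Also, (10) and $w^Tg_0\ge0$ give

$$
\mathcal G\|w\|^2\le-2\gamma\|w\|^2+C\|g_0\|^2+O(1+\|w\|).
$$

Lemma 8 applies to $V=J_0+(c/C)\|w\|^2$. ∎

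### C.2 Losses built from cones

Write $\Pi_{\mathcal K}$ for Euclidean projection onto a closed convex set $\mathcal K$. This map is 1-Lipschitz. If $\mathcal K$ is a cone, then $p=\Pi_{\mathcal K}x$ is characterized by

$$
p\in\mathcal K,\qquad(x-p)^Tp=0,\qquad(x-p)^Tv\le0\quad\text{for all }v\in\mathcal K. \tag{12}
$$

**Lemma 9.** *Let $0\prec H\preceq S$, let $\mathcal K$ be a closed convex cone, and let $Q$ be symmetric with a positive eigenvalue. Suppose there is $\kappa>2\gamma$ such that, for all $x\ne0$ and $p=\Pi_{\mathcal K}x$,*

$$
\Psi(x):=p^T\Phi_H(Q)p-2x^TQHp-\kappa\,x^TQx>0. \tag{13}
$$

*Then, for every $w^*$ and $R>0$, some unstable $J\in\mathcal F(S)$ equals $\frac12(w-w^*)^TH(w-w^*)$ wherever $\|H^{1/2}(w-w^*)\|\le R$.*

*Proof.* Let $\mathcal K_R=\{v:\operatorname{dist}(v,\mathcal K)\le R\}$, and define

$$
f(x)=\max_{v\in\mathcal K_R}\big(v^Tx-\tfrac12\|v\|^2\big),\qquad J(w)=f\big(H^{1/2}(w-w^*)\big).
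$$

The function $f$ is convex, and its gradient is the unique maximizer $\Pi_{\mathcal K_R}x$. Hence $J\in\mathcal F(H)\subseteq\mathcal F(S)$. Also $f(x)=\frac12\|x\|^2$ for $\|x\|\le R$.

The point $\Pi_{\mathcal K_R}x$ lies on the segment from $\Pi_{\mathcal K}x$ to $x$, within distance $R$ of the former. With $x=H^{1/2}w$, it follows that $\nabla J(w)=H^{1/2}p+O(1)$. For $V=x^TQx$, equation (10) then gives

$$
\mathcal GV-(\kappa-2\gamma)V=\Psi(x)+O(1+\|x\|).
$$

The function $\Psi$ is continuous and positively homogeneous of degree two. By (13), $\Psi\ge c\|x\|^2$ for some $c>0$. The right side is thus bounded below, and Lemma 8 gives instability. ∎

**The circular cone.** For a unit vector $u$, write $x=z+yu$ with $z\perp u$, and put $r=\|z\|$. Let $\mathcal K_u=\{x:y\ge r\}$. Then $p=\Pi_{\mathcal K_u}x$ satisfies

$$
(u^Tp)^2\ge\tfrac12\|p\|^2,\qquad r\le\sqrt2\,\|p\|+|y|. \tag{14}
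$$

The first inequality holds because $p\in\mathcal K_u$. The second is trivial if $r=0$. Otherwise, apply (12) to the unit vector $v=(z/r+u)/\sqrt2\in\mathcal K_u$. This gives $(r+y)/\sqrt2=v^Tx\le v^Tp\le\|p\|$.

### C.3 Proof of Theorem 3, part 2

Suppose (5) fails. Then $\Phi_H(I)=H^{1/2}(\Omega\circ H)H^{1/2}$ has a unit eigenvector $u$ with eigenvalue

$$
b\ge28\gamma+46h.
$$

If the quadratic loss with Hessian $H$ is unstable, we are done. Otherwise, Proposition 1 gives $\langle X,\Phi_H(X)\rangle\le2(h+\gamma)\langle X,X\rangle$. By (11) and self-adjointness, $\Phi_H$ has operator norm at most $2(h+\gamma)$. This forces $N\ge2$, and it gives

$$
p^T\Phi_H(uu^T)p=\langle pp^T,\Phi_H(uu^T)\rangle\le2(h+\gamma)\|p\|^2 .
$$

We verify (13) with $\mathcal K=\mathcal K_u$, $Q=I-3uu^T$ and $\kappa=2\gamma+h$. Since $\Phi_H(I)\succeq b\,uu^T$, the first inequality in (14) yields

$$
p^T\Phi_H(Q)p\ge\big(\tfrac b2-6(h+\gamma)\big)\|p\|^2\ge(8\gamma+17h)\|p\|^2=(4\kappa+13h)\|p\|^2 .
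$$

Put $\tau=\sqrt2\|p\|$ and $\zeta=|y|-\tau$. Then $|y|=\tau+\zeta$, and (14) gives $r\le2\tau+\zeta$. Therefore

$$
x^TQx=r^2-2y^2\le2\tau^2-\zeta^2=4\|p\|^2-\zeta^2,
$$

$$
\|Qx\|=\sqrt{r^2+4y^2}\le\big\|(2\tau+\zeta,\ 2\tau+2\zeta)\big\|\le4\|p\|+\sqrt5\,|\zeta|.
$$

Combining these bounds with $|x^TQHp|\le h\|Qx\|\|p\|$ gives

$$
\Psi(x)\ge5h\|p\|^2-2\sqrt5\,h\|p\||\zeta|+\kappa\zeta^2
=h\big(\sqrt5\|p\|-|\zeta|\big)^2+2\gamma\zeta^2 .
$$

The right side vanishes only if $\zeta=0$ and $p=0$. In that case $y=0$, and (14) gives $x=0$. Lemma 9 completes the proof. ∎

### C.4 Proof of Corollary 5

Multiplying feasible rates by any factor above one gives (4). Hence $B\le B_*$.

Conversely, suppose the rates $\rho_i$ stabilize all of $\mathcal F(S)$. Take $H=\gamma S(S+\gamma I)^{-1}$. Then $H\preceq S$, $h<\gamma$ and $\gamma H^{-1}=I+\gamma S^{-1}$. By (5),

$$
\operatorname{diag}(H_{ii}/\rho_i)\preceq74\,(I+\gamma S^{-1}).
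$$

Since $S_{ii}=H_{ii}+2d_i$, the rates $\rho_i'=74\rho_i+2d_i$ satisfy $S_{ii}/\rho_i'\le H_{ii}/(74\rho_i)+1$. They are therefore feasible for $B_*$. By part 2 of Corollary 2, $\sum_i\rho_i'\le76\sum_i\rho_i$. ∎

## D More details on outlying eigenvalues

We prove Theorem 6. Put $\epsilon=\sqrt\delta$, which we may assume is below $1/100$, and let

$$
T=\sum_{q:\,s_q\le L/2}\frac{L^2s_q}{4(L-s_q)}.
$$

The claim is that $\rho_{\rm nl}=(1+O(\epsilon))\,T/(2\gamma N)$. Since $T\ge\frac L4(\operatorname{tr}S-mL)$, the definition of $\delta$ gives

$$
mL^2\le8\epsilon^2T,\qquad L\le\epsilon^2\gamma. \tag{15}
$$

Every function of $S$ is circulant, so it has constant diagonal.

**Stability above the threshold.** Let $\lambda=(1+\epsilon)L$, $P=\frac{\lambda^2}4S(\lambda I-S)^{-1}$ and $V=w^TPw$. For any $J\in\mathcal F(S)$, use (9) and complete the square:

$$
\|g_0\|^2\le\lambda g_0^Tw-g_0^T(\lambda S^{-1}-I)g_0\le V.
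$$

By (15),

$$
\|P\|^{1/2}=\frac{\lambda}{2\sqrt\epsilon}\le\epsilon\gamma,\qquad
\operatorname{tr}P\le(1+\epsilon)^2\Big(T+\frac{mL^2}{4\epsilon}\Big)\le(1+\epsilon)^2(1+2\epsilon)T .
$$

In particular, $|w^TPg_0|\le\|P\|^{1/2}V\le\epsilon\gamma V$. Equation (10) gives

$$
\mathcal GV\le\Big(-2\gamma(1-\epsilon)+\frac{\operatorname{tr}P}{N\rho}\Big)V+O(1+\|w\|).
$$

By Lemma 8, every loss in the class is stable when $\rho>\operatorname{tr}P/(2\gamma N(1-\epsilon))$. This is the required upper bound.

**An adapted cone.** Let $u$ be a real unit eigenvector of $S$ with eigenvalue $L$. The spectral projector onto eigenvalues above $L/2$ dominates $uu^T$ and has diagonal entries $m/N$. Hence $u_i^2\le m/N$. Define

$$
M=(I-2S/L)_+,\qquad\Theta=(I+M)^{-1},\qquad Q_0=\Theta^2(S+LM),
$$

where $(\cdot)_+$ replaces negative eigenvalues by zero. The eigenvalue of $Q_0$ corresponding to $s_q$ is $L^2/(4(L-s_q))$ if $s_q\le L/2$, and is $s_q$ otherwise. Thus

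$$
0\prec Q_0\preceq LI,\qquad Q_0u=Lu,\qquad\operatorname{tr}(SQ_0)\ge T.
$$

Take $\mathcal K=\{z+yu:\ z\perp u,\ y\ge\|M^{1/2}z\|\}$. For $z\perp u$, we claim that

$$
\Pi_{\mathcal K}z=\Theta z+y_0u,\qquad y_0=\|M^{1/2}\Theta z\|.
$$

This point lies in $\mathcal K$, and the residual $M\Theta z-y_0u$ is orthogonal to it. For $z'+y'u\in\mathcal K$, Cauchy–Schwarz bounds the inner product with the residual by $y_0\|M^{1/2}z'\|-y_0y'\le0$. So (12) holds, which proves the claim. It follows that $\|S^{1/2}\Pi_{\mathcal K}z\|^2=z^TQ_0z$.

For a general $x=z+yu$ and $p=\Pi_{\mathcal K}x$, put

$$
a=(z^TQ_0z)^{1/2},\qquad c=\sqrt L\,|y|,\qquad v=\|S^{1/2}p\|.
$$

Since projection is 1-Lipschitz, $a\le v+c$.

**Instability below the threshold.** We apply Lemma 9 with $H=S$, $\kappa=2\gamma+L$ and

$$
Q=Q_0-(1+\alpha)Luu^T,\qquad\alpha=2+1/\epsilon .
$$

This matrix is positive definite on $u^\perp$, which is nonzero because $\delta\ge1/N$.

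Since $1+\alpha\le4/\epsilon$, (15) shows that each diagonal entry of $S^{1/2}QS^{1/2}$ is at least

$$
\frac{T-(1+\alpha)mL^2}N\ge\frac{(1-32\epsilon)T}N .
$$

Put $\beta=(1-32\epsilon)T/(N\rho)$. The three terms of (13) satisfy

$$
\begin{aligned}
p^T\Phi_S(Q)p&\ge\beta v^2,\\
|x^TQSp|&\le\|S^{1/2}Qx\|\,v\le L(a+\alpha c)v\le Lv^2+L(1+\alpha)cv,\\
x^TQx&=a^2-\alpha c^2\le(1+\epsilon)v^2-c^2 .
\end{aligned}
$$

The last line uses $(v+c)^2\le(1+\epsilon)v^2+(1+1/\epsilon)c^2$. Therefore

$$
\Psi(x)\ge\big(\beta-2L-\kappa(1+\epsilon)\big)v^2-2L(1+\alpha)cv+\kappa c^2 .
$$

This quadratic form in $(v,c)$ is positive definite when

$$
\beta>\kappa(1+\epsilon)+2L+L^2(1+\alpha)^2/\kappa .
$$

By (15), the right side is $2\gamma(1+O(\epsilon))$. Also, $v=c=0$ forces $a=0$ and hence $x=0$. Lemma 9 thus gives an unstable loss for every $\rho\le(1-C\epsilon)T/(2\gamma N)$, with $C$ an absolute constant. ∎

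## E More details on pooling

We prove Theorem 7. Let $u_i=(-1)^i/\sqrt N$, so that $Du=-4u$, and put $S=I+(k-1)uu^T$. This matrix is circulant and has $\bar s<2$. Without pooling, (4) therefore holds for all $\rho\ge1$.

**The loss.** The eigenvalues of $-kD$ are $4k\sin^2(\pi q/N)$. Let $E$ be the spectral projector onto those that are at most one. It is circulant, and $Eu=0$. Its range contains all frequencies with $|q|\le N/(2\pi\sqrt k)$, so its rank $n$ satisfies

$$
n\ge\frac N{2\pi\sqrt k}\ge4,\qquad\frac{n-2}N\ge\frac1{4\pi\sqrt k}.
$$

Put $H=E+kuu^T\preceq S$. Then $x=H^{1/2}w=z+yu$, where $z=Ew$ and $y=\sqrt k\,u^Tw$. Define

$$
J(w)=\max_{v\in\mathcal K_u}\big(v^Tx-\tfrac12\|v\|^2\big).
$$

As in Lemma 9, $J\in\mathcal F(S)$. Its gradient is $g=Ep+\sqrt k\,(u^Tp)u$, where $p=\Pi_{\mathcal K_u}x$. By (14), $\|g\|^2\ge k\|p\|^2/2$.

**Instability.** Take $V=w^T(E-2uu^T)w=r^2-2y^2/k$, with $r=\|z\|$. The matrix $E-2uu^T$ has constant diagonal $(n-2)/N$. For $\rho\le\sqrt k/700$, the last two terms of (10) therefore total at least

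$$
\frac{n-2}{N\rho}\|g\|^2\ge\frac{\sqrt k}{8\pi\rho}\|p\|^2\ge26\|p\|^2 .
$$

The first term of (10), with pooling included, is the sum of

$$
-2w^TE(g+w-kDw)\ge-2r\|p\|-4r^2
$$

and

$$
4(u^Tw)\,u^T(g+w-kDw)\ge-4|y|\|p\|+16y^2 .
$$

By (14), $r^2\le4\|p\|^2+2y^2$. Hence

$$
5r^2+2r\|p\|\le6r^2+\|p\|^2\le25\|p\|^2+12y^2 .
$$

Since $V\le r^2$, these bounds give

$$
\mathcal GV-V\ge\|p\|^2-4|y|\|p\|+4y^2=(\|p\|-2|y|)^2\ge0 .
$$

The form $V$ is positive on the nonzero vectors in the range of $E$, so Lemma 8 gives instability. ∎
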